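# Optimal Sparsity for Randomized Partition Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse randomized partition tree applies a randomized Hadamard transform to the data and then splits along Gaussian directions with $k$ non-zero entries on average. Its analysis rests on the probability that a point $y$ is projected between a query $q$ and a closer point $x$. Sinha and Keivani bounded this probability by $\frac12(1+\epsilon)\frac{\|q-x\|}{\|q-y\|}+\delta$, under an angle condition and with $k=\Theta(\epsilon^{-2}\log(nd/\delta)\log(1/\delta))$. We remove the angle condition and determine the sparsity this bound requires, including the leading constant. As $\delta\to0$, it is

$$(1+o(1))\max\left\{\frac1{\pi(\epsilon+2\delta)},\ \max_{s\in\{1,2,4,\dots\}}s\left(\ln\frac1\delta-s\ln2\right)\right\}.$$

In particular, $O(1/\epsilon+\log^2(1/\delta))$ entries suffice, whatever the dimension $d$ and the dataset size $n$. We also determine, up to a constant factor, the sparsity required when the bound must hold conditionally on the Hadamard rotation.

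## 1 Introduction

In nearest neighbor search, a set $\mathcal S$ of $n$ points in $\mathbb R^d$ is preprocessed so that the point closest to a query $q$ can be found without reading all of $\mathcal S$. Tree based and hashing based methods both do this by selecting a short list of candidates. The randomized partition tree (RP-tree) of Dasgupta and Sinha [5] selects them through a sequence of random projections. Its failure probability is controlled by how often a data point is projected between $q$ and its nearest neighbor.

Each projection direction costs $d$ numbers to store. Sinha and Keivani [12], building on the fast Johnson-Lindenstrauss transform [1], first apply a randomized Hadamard rotation and then keep each coordinate of a direction with probability $p=k/d$. Let $\mathcal B$ be the event that $y$ is projected strictly between $q$ and $x$, where $\|q-x\|\le\|q-y\|$. Their main theorem is that

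$$\Pr(\mathcal B)\le\frac12(1+\epsilon)\frac{\|q-x\|}{\|q-y\|}+\delta \tag{1}$$

for $k=\Theta(\epsilon^{-2}\log(nd/\delta)\log(1/\delta))$, provided that

$$(x-q)^\top(y-q)\le(1-2\epsilon)\|x-q\|\|y-q\|. \tag{2}$$

The closest later work that we know concerns SimHash [4], since $\mathcal B$ says that the projections of $y-q$ and $y-x$ have opposite signs. For $N$ pairs, additive error $\epsilon$ and failure probability $\eta$, Smola [13] shows that $O(\epsilon^{-1}\log(dN/\eta))$ entries per direction suffice after a Hadamard rotation. The first power of $1/\epsilon$ is thus already known in that setting, and he asks whether it is necessary. For preserving norms, Fandina, Høgsgaard and Larsen [7] found the optimal order of sparsity of the transform in [1]. Their lower bound uses indicators of binary subspaces, as do those of [2, 3], and we borrow this idea. Another line of work replaces the rotation by a different random transform and then splits along coordinate axes [16, 10]. Our results concern the construction of [12], which we leave unchanged.

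Our contributions are the following.

- We compute $\Pr(\mathcal B)$ to first order in $1/k$ for every triple, without condition (2). The only error term that does not scale with $\|q-x\|/\|q-y\|$ is $e^{-\Theta(\sqrt k)}$, and we find its exponent up to an additive $O(\log^2k)$.
- We deduce the optimal sparsity for (1), with upper and lower bounds that agree up to a factor $1+o(1)$. It is independent of $n$ and $d$. The lower bound shows that the worst-case bias of SimHash has order $1/k$, which answers the question of [13] for the standard estimator with Bernoulli supports and Gaussian weights.
- We show that $\Theta\big(\log(1/\eta)(1/(\epsilon+\delta)+\log(1/\delta))\big)$ entries are necessary and sufficient for (1) to hold conditionally on all but an $\eta$ fraction of rotations. This version applies at every node of a tree.

Section 2 describes the two kinds of tree. Section 3 contains the upper bounds, section 4 the lower bounds, and section 5 concludes. The auxiliary lemmas are proved in the supplementary material that follows the references.

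## 2 Sparse and non-sparse Randomized Partition Tree

### 2.1 Overview of non-sparse RP-tree

An RP-tree projects the points of a node onto a standard Gaussian vector and divides them at a random fractile. It recurses until the leaves are small. A query descends to one leaf and is compared with the points stored there. If $x_{(1)},x_{(2)},\dots$ are the data points in order of distance from $q$, the analysis in [5] of a node with $m$ points uses the potential

$$\Phi_m(q,\mathcal S)=\frac1m\sum_{i=2}^m\frac{\|q-x_{(1)}\|}{\|q-x_{(i)}\|}.$$

By a *triple* we mean points $q,x,y$ with $\|q-x\|\le\|q-y\|$ and $y\ne x$. Put

$$\rho=\frac{\|q-x\|}{\|q-y\|},\qquad a=\frac{y-q}{\|y-q\|},\qquad b=\frac{y-x}{\|y-x\|},$$

and let $\theta$ be the angle between $a$ and $b$. The law of cosines gives $\theta<\pi/2$. The distance from $q$ to the line through $x$ and $y$ is $\|q-y\|\sin\theta$, so $\sin\theta\le\rho$.

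The point $y$ is projected strictly between $q$ and $x$ exactly when the projections of $a$ and $b$ have a negative product. For a standard Gaussian direction this has probability $\theta/\pi$, by rotation invariance [4, 5], and $\theta/\pi\le\rho/2$. If $\theta=0$ the event is empty for every direction, so we assume $\theta>0$ in the analysis.

### 2.2 Sparse RP-tree

Let $d=2^r$ and index the coordinates by $\mathbb F_2^r$. Write $\chi_i(j)=(-1)^{\langle i,j\rangle}$ and $H_{ij}=d^{-1/2}\chi_i(j)$. The construction of [12] uses three independent random objects:

- a diagonal matrix $D$ of independent uniform signs $\xi_i$;
- a diagonal matrix $B$ of independent Bernoulli$(p)$ entries $B_j$;
- a standard Gaussian vector $U$.

A point $v$ is projected to $U^\top BHDv$. The whole tree shares $D$, while each node draws its own $B$ and $U$. We call $k=pd$ the sparsity and assume $2\le k\le d$. Whenever a result asks for $k>d$, one can take $p=1$, which gives $\Pr(\mathcal B\mid D)=\theta/\pi$ exactly.

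We write $\hat v(j)=\sum_iv_i\chi_i(j)$, and $\operatorname{av}_j$ for the average over $j\in\mathbb F_2^r$. Parseval's identity reads $\operatorname{av}_j|\hat v(j)|^2=\|v\|^2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Our bounds involve two functions, in which $s$ ranges over $1,2,4,\dots$:

$$\psi(k)=\min_s\left(s\ln2+\frac ks\right),\qquad \Lambda(\delta)=\max_s\,s\left(\ln\frac1\delta-s\ln2\right).$$

Directly from the definitions, $e^{-\psi(k)}\le\delta$ if and only if $k\ge\Lambda(\delta)$. Some power of two is within a factor $\sqrt2$ of $\sqrt{k/\ln2}$, so

$$2\sqrt{k\ln2}\le\psi(k)\le3\sqrt{(k\ln 2)/2}<2\sqrt k.$$

Similarly, for $\delta\le1/3$ the ratio $\Lambda(\delta)/\ln^2(1/\delta)$ lies between $2/(9\ln2)\approx0.32$ and $1/(4\ln2)\approx0.36$. The optimal sparsity will be

$$k^*(\epsilon,\delta)=\max\left\{\frac1{\pi(\epsilon+2\delta)},\ \Lambda(\delta)\right\}.$$

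## 3 Analysis of sparse RP-tree for nearest neighbor search

### 3.1 Proof sketch

Given $B$ and $D$, the probability of $\mathcal B$ is the angle between $BHDa$ and $BHDb$, divided by $\pi$. We write this angle as an integral over the arc from $a$ to $b$ and expand the integrand. Every error term then carries a factor $\theta$. The linear term, of typical size $k^{-1/2}$, has mean zero, and the quadratic term gives the correction of order $1/k$.

The expansion fails when $BHDa$ is short. Moderate shortening can be absorbed in the relative error. The main work is to bound the probability that $BHDa$ is exponentially short.

To see where $\psi$ comes from, suppose that $a$ has $s$ significant coordinates. We show that very few of the $2^s$ sign patterns on them concentrate $HDa$ on a small set, so concentration costs roughly $2^{-s}$. An uncertainty principle shows that even then $HDa$ is non-negligible on about a $2^{-\lfloor\log_2s\rfloor}$ fraction of the coordinates, all of which $B$ must miss. The product of the two costs is at most about $e^{-\psi(k)}$. A pigeonhole argument over scales reduces a general vector to this case or to an easier one.

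### 3.2 Proof of main result

Define the orthonormal vectors $f=(a+b)/\|a+b\|$ and $g=(b-a)/\|b-a\|$. Let $z=f+\mathrm ig\in\mathbb C^d$ and

$$\Delta=\|g\|_4^4-\|f\|_4^4-\frac{\cos\theta}2\operatorname{Re}\sum_iz_i^4 .$$

**Theorem 1.** *For every $d=2^r$, every $k\in[2,d]$ and every triple,*

$$\Pr(\mathcal B)=\frac\theta\pi+\frac{(1-p)\Delta\sin\theta}{2\pi k}+R,\qquad -\frac{C\theta}{k^{3/2}}\le R\le\frac{C\theta}{k^{3/2}}+e^{-\psi(k)+C\ln^2k}. \tag{3}$$

*In particular,*

$$\Pr(\mathcal B)\le\frac12\left(1+\frac1{\pi k}+\frac C{k^{3/2}}-\frac{\cos\theta}6\right)\frac{\|q-x\|}{\|q-y\|}+e^{-\psi(k)+C\ln^2k}. \tag{4}$$

The proof uses Lemmas 5–7, which are stated at the end of this section, and the following notation. Let $M=p^{-1/2}BHD$. Let $\Theta$ be the angle between $Ma$ and $Mb$, with $\Theta=0$ if either vector vanishes, and let $\Theta'=\Theta\,\mathbf 1\{\|Ma\|^2\ge1/2\}$. Put $Z_j=\widehat{Dz}(j)$, $\kappa_m=\operatorname{av}_j|Z_j|^m$, and

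$$T=\frac1{2k}\sum_jB_j|Z_j|^2,\qquad N=\frac1{2k}\sum_jB_jZ_j^2,\qquad X=T-1,\qquad \zeta=|X|+|N|,$$

$$Q=\theta-\sin\theta\operatorname{Re}N+\sin\theta\operatorname{Re}(XN)+\tfrac14\sin2\theta\operatorname{Re}(N^2).$$

*Proof.* The Gaussian formula of section 2.1 gives $\Pr(\mathcal B\mid B,D)=\Theta/\pi$. We estimate $\mathbb E\Theta'$ and $\mathbb E(\Theta-\Theta')$ separately.

**Step 1: the main term.** Lemma 6(b,d) and $\kappa_4^2\le\kappa_8$ give $\mathbb E\zeta^3\le(\mathbb E\zeta^4)^{3/4}\le Ck^{-3/2}$. Hence Lemma 5 gives $|\mathbb E\Theta'-\mathbb EQ|\le C\theta k^{-3/2}$.

Each $Z_j$ has the law of $\sum_i\xi_iz_i$. A fourth moment of such sums equals the sum over the three pairings, minus twice the diagonal term. For $Z_j^4$ and $Z_j^3\overline{Z_j}$, every pairing contains the factor $\sum_iz_i^2=0$. Therefore

$$\mathbb EZ_j^4=-2\sum_iz_i^4,\qquad \mathbb E\big(|Z_j|^2Z_j^2\big)=-2\sum_i|z_i|^2z_i^2 .$$

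Since $\operatorname{Re}(|z_i|^2z_i^2)=f_i^4-g_i^4$, Lemma 6(a) yields

$$\mathbb EQ=\theta+\frac{(1-p)\Delta\sin\theta}{2k}.$$

**Step 2: short projections.** Apply Lemma 6(c), and Lemma 6(d) with $t=\sqrt k$. For an absolute constant $\gamma\in(0,1)$ we obtain

$$\Pr(\|Ma\|^2<1/2)\le2e^{-4\gamma\sqrt k}.$$

Let $\tau=e^{-\gamma\sqrt k}$. We have $\|Ma\|^2=k^{-1}\sum_jB_j\widehat{Da}(j)^2$. So if $\|Ma\|\le\tau/\sqrt k$, every coordinate with $B_j=1$ has $|\widehat{Da}(j)|\le\tau$. By Lemma 7 this has probability at most $e^{-\psi(k)+C\ln^2k}$.

If instead $\|Ma\|>\tau/\sqrt k$, Lemma 5 gives $\Theta\le\pi\theta\sqrt{2kT}/\tau$. Using Cauchy-Schwarz and $\mathbb ET=1$,

$$\begin{aligned}
0\le\frac{\mathbb E(\Theta-\Theta')}\pi&\le e^{-\psi(k)+C\ln^2k}+\frac{\theta\sqrt{2k}}\tau\Pr(\|Ma\|^2<1/2)^{1/2}\\
&\le e^{-\psi(k)+C\ln^2k}+2\theta\sqrt k\,e^{-\gamma\sqrt k}.
\end{aligned}$$

The last term is at most $C\theta k^{-3/2}$. This proves (3).

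**Step 3: the distance ratio.** Orthonormality gives $|z_i|^2\le1$ and $\sum_i|z_i|^2=2$. Thus $\sum_i|z_i|^4\le2$ and $\Delta\le1+\cos\theta$.

The identity $\theta/\sin\theta=\int_0^{\pi/2}(1+\cos\theta\cos\phi)^{-1}d\phi$ shows that $\theta/\sin\theta$ is a convex function of $\cos\theta\in[0,1]$. It lies below its chord, so

$$\frac\theta\pi\le\frac{\sin\theta}2\left(1-\Big(1-\frac2\pi\Big)\cos\theta\right)\le\frac{\sin\theta}2\left(1-\frac{\cos\theta}3\right).$$

Substitute both bounds in (3), and use $1/(\pi k)<1/6$ and $\sin\theta\le\rho$. This gives (4). ∎

**Corollary 2.** *Let $\epsilon\in[0,1]$ and $\delta\in(0,1)$.*

*(a) If $k\ge C\big(1/(\epsilon+\delta)+\ln^2(2/\delta)\big)$, then (1) holds for every triple.*

*(b) For each $\beta\in(0,1)$ there is $\delta_0>0$, depending only on $\beta$, such that (1) holds for every triple whenever $\delta\le\delta_0$ and $k\ge(1+\beta)k^*(\epsilon,\delta)$.*

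*(c) If $\epsilon>0$, the triple satisfies (2), and $k\ge C\big(\epsilon^{-1/2}+\ln^2(2/\delta)\big)$, then $\Pr(\mathcal B)\le\rho/2+\delta$.*

*Proof.* Part (a) follows from (4), $\rho\le1$ and $\psi(k)\ge\sqrt k$.

For (b), let $s$ attain $\psi(k)$. Then $s\le3\sqrt k$, and the definition of $\Lambda$ gives

$$\psi(k)\ge\ln\frac1\delta+\frac{k-\Lambda(\delta)}s\ge\ln\frac1\delta+\frac{\beta\sqrt k}6 .$$

As $\delta\to0$ we have $k\ge\Lambda(\delta)\to\infty$. Hence the additive term in (4) is $o(\delta)$, and eventually

$$\frac1{\pi k}+\frac{C}{k^{3/2}}\le\frac{\epsilon+2\delta}{1+\beta/2}.$$

Therefore $\Pr(\mathcal B)\le(1+\epsilon)\rho/2+\delta/(1+\beta/2)+o(\delta)$, uniformly in $\epsilon$, $k$, $d$ and the triple.

For (c), let $\omega$ be the angle of the triangle at $q$. Condition (2) says that $\sin(\omega/2)\ge\sqrt\epsilon$. The angle at $y$ is at most the angle at $x$, so $\theta\le(\pi-\omega)/2$ and $\cos\theta\ge\sqrt\epsilon$. The bracket in (4) is then at most $1$, and the additive term is at most $\delta$. ∎

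Below the root of a tree, the set of points in a node depends on $D$. For these nodes we need a bound that holds after $D$ has been fixed.

**Theorem 3.** *Fix a triple and $\eta\in(0,1/3]$. With probability at least $1-\eta$ over $D$,*

$$\left|\Pr(\mathcal B\mid D)-\frac\theta\pi\right|\le\frac{C\theta\ln(1/\eta)}k+\exp\left(-\frac{ck}{\ln(1/\eta)}\right).$$

*On this event, $\Pr(\mathcal B\mid D)\le(1+\epsilon)\rho/2+\delta$ whenever $\epsilon\in[0,1]$, $\delta\in(0,1/3]$ and*

$$k\ge C\ln\frac1\eta\left(\frac1{\epsilon+\delta}+\ln\frac1\delta\right). \tag{5}$$

*Proof.* Lemmas 5 and 6(a,b) give $|\mathbb E(\Theta'\mid D)-\theta|\le C\theta\kappa_4/k$. Lemma 6(c) gives $0\le\mathbb E(\Theta-\Theta'\mid D)\le\pi e^{-k/(8\kappa_4)}$. The first claim follows from Lemma 6(d) with $t=\ln(1/\eta)$.

Under (5), the two error terms are at most $(\epsilon+\delta)\theta/\pi$ and $\delta/2$. Since $\theta/\pi\le\rho/2\le1/2$, the second claim follows. ∎

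**Corollary 4.** *Fix a query $q$ and a set $\mathcal S$ of $n$ distinct points. Suppose that (5) holds with $\eta/n$ in place of $\eta$. With probability at least $1-\eta$ over $D$, the following holds for every $m$ and every $m$-point subset of $\mathcal S$ containing $x_{(1)}$. Over a fresh choice of $B$ and $U$, the expected fraction of the subset projected strictly between $q$ and $x_{(1)}$ is at most $\frac12(1+\epsilon)\Phi_m(q,\mathcal S)+\delta$.*

*Proof.* Apply Theorem 3 to the triples $(q,x_{(1)},x_{(i)})$ for $i\ge2$ and take a union bound. Then sum over the subset. The sum of the distance ratios is largest when the subset consists of the $m$ nearest points. ∎

The corresponding corollary in [12] has a further additive term for points violating (2), which is absent here. With $\eta=\delta$, the expected storage per node falls from order $\epsilon^{-2}\log(nd/\delta)\log(1/\delta)$ to $O\big(\log(n/\delta)(1/\epsilon+\log(1/\delta))\big)$.

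We now state the auxiliary lemmas.

**Lemma 5.** *If $Ma\ne0$, then $\Theta\le\pi\theta\sqrt{2T}/\|Ma\|$. For every $B$ and $D$,*

$$|\Theta'-Q|\le C\theta\zeta^3,\qquad|\Theta'-\theta+\sin\theta\operatorname{Re}N|\le C\theta\zeta^2 .$$

**Lemma 6.** *Let $\mathbb E_B$ and $\Pr_B$ refer to $B$, with $D$ fixed.*

*(a) $\mathbb E_BX=\mathbb E_BN=0$, $\ \mathbb E_B(XN)=\frac{1-p}{4k}\operatorname{av}_j|Z_j|^2Z_j^2$, and $\mathbb E_BN^2=\frac{1-p}{4k}\operatorname{av}_jZ_j^4$.*

*(b) $\mathbb E_B\zeta^2\le\kappa_4/k$ and $\mathbb E_B\zeta^4\le C(\kappa_4^2/k^2+\kappa_8/k^3)$.*

*(c) $\Pr_B(\|Ma\|^2<1/2)\le e^{-k/(8\kappa_4)}$.*

*(d) Over the choice of $D$, $\mathbb E\kappa_8\le C$, and $\Pr(\kappa_4>Ct)\le e^{-t}$ for all $t\ge1$.*

**Lemma 7.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for every $d$, every $k\in[2,d]$ and every unit vector $v\in\mathbb R^d$,*

$$\Pr\left(|\widehat{Dv}(j)|\le e^{-\gamma\sqrt k}\text{ for all }j\text{ with }B_j=1\right)\le e^{-\psi(k)+C_\gamma\ln^2k}.$$

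Lemma 7 rests on two further lemmas. The first is a quantitative version of the support uncertainty principle; see [6, 8] for statements about exact supports. The second plays the role of Odlyzko's bound [9] on the number of sign vectors in a subspace, for equations that hold only approximately.

**Lemma 8.** *Let $v\in\mathbb R^d$ have at most $s$ non-zero entries, where $s\ge1$ is an integer, and let $\ell=\lfloor\log_2s\rfloor$. Then $|\hat v(j)|\ge(2s)^{-\ell}\|v\|_\infty$ for at least a $2^{-\ell}$ fraction of the indices $j$.*

**Lemma 9.** *Let $\tau,\alpha>0$. Let $S$ be a set of $s\ge1$ coordinates on which $|v_i|\ge2\tau\sqrt s$, and fix the signs of $D$ outside $S$. At most $2\exp(C\alpha s\ln^2(2s))$ choices of the signs on $S$ satisfy*

$$|\{j:|\widehat{Dv}(j)|>\tau\}|\le\alpha d.$$

## 4 Optimality Results

### 4.1 Hard instances

For a subspace $V\subseteq\mathbb F_2^r$ and any $t\in\mathbb F_2^r$,

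$$\widehat{\chi_t1_V}=|V|\,1_{t+V^\perp}. \tag{6}$$

As in [2, 7], an unlucky choice of signs therefore makes $HD1_V$ sparse.

**Instance I.** Let $|V|=s\ge2$, and let $e_0$ be the coordinate vector of index $0$. For small $\lambda>0$ take

$$q=0,\qquad x=\lambda e_0,\qquad y=1_V+\lambda e_0/2,$$

so that $\rho\le\lambda$. Suppose that $D$ is constant on $V$, and that $B$ is non-zero but vanishes on $V^\perp$. By (6), $1_V$ is projected to $0$. The projection of $x$ is almost surely non-zero, and that of $y$ is half of it, so $\mathcal B$ occurs.

As $d\to\infty$ with $k$ and $s$ fixed, the probability of such a $B$ tends to $e^{-k/s}-e^{-k}\ge(1-e^{-1})e^{-k/s}$. Thus, for large $d$ and every small $\lambda$,

$$\Pr(\mathcal B\mid D)\ge0.6\,e^{-k/s}\quad\text{whenever $D$ is constant on }V. \tag{7}$$

**Instance II.** Given orthonormal vectors $f,g$ and $\theta\in(0,\pi/2)$, put

$$a=f\cos\tfrac\theta2-g\sin\tfrac\theta2,\qquad b=f\cos\tfrac\theta2+g\sin\tfrac\theta2 .$$

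Take $q=0$, $y=a$ and $x=a-2b\cos\theta$. This triple has $\rho=1$ and the prescribed $f$, $g$ and $\theta$.

### 4.2 Comparison of upper and lower bounds

The next theorem matches Corollary 2(b) in the leading constant, and Theorem 3 up to a constant factor.

**Theorem 10.** *Let $\epsilon\in[0,1]$.*

*(a) For each $\beta\in(0,1)$ there is $\delta_0>0$, depending only on $\beta$, with the following property. If $\delta\le\delta_0$ and $2\le k\le(1-\beta)k^*(\epsilon,\delta)$, then for all large $d$ some triple violates (1).*

*(b) There is an absolute constant $c_0>0$ with the following property. If $\delta,\eta\le c_0$ and*

$$2\le k\le c_0\ln\frac1\eta\left(\frac1{\epsilon+\delta}+\ln\frac1\delta\right),$$

*then for all large $d$ some triple has $\Pr(\mathcal B\mid D)>(1+\epsilon)\rho/2+\delta$ with probability greater than $\eta$.*

*Proof.* (a) Suppose first that $k<\Lambda(\delta)$. Since $k\ge2$, the minimum defining $\psi(k)$ is attained at some $s\ge2$. Use Instance I with this $s$. The matrix $D$ is constant on $V$ with probability $2^{1-s}$, so (7) gives

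$$\Pr(\mathcal B)\ge1.2\,e^{-\psi(k)}>1.2\,\delta .$$

This violates (1) for small $\lambda$. The first inequality holds for every $k\ge2$, so it also shows that the exponent in Theorem 1 is correct up to $O(\ln^2k)$.

Otherwise $\Lambda(\delta)\le k\le(1-\beta)/(\pi(\epsilon+2\delta))$. Use Instance II with $g=e_0$, and with $f$ equal to $(d-1)^{-1/2}$ on all other coordinates. As $d\to\infty$ and $\theta\to\pi/2$, we have $(1-p)\Delta\to1$. For large $d$ and $\theta$ close to $\pi/2$, equation (3) therefore gives

$$\Pr(\mathcal B)\ge\frac12+\frac1{2\pi k}-\frac C{k^{3/2}} .$$

For small $\delta_0$, the sparsity $k\ge\Lambda(\delta)$ is large. The right side then exceeds $\frac12+\frac{1-\beta}{2\pi k}\ge\frac{1+\epsilon}2+\delta$.

(b) Choose a power of two $s$ with $\frac12\log_2(1/\eta)\le s<\log_2(1/\eta)$. For small $c_0$ we have $s\ge4$. Take a subspace $V$ of size $s$, and condition on all signs in $V$ being $+1$. This event has probability $2^{-s}>\eta$. Put $k'=k/s$, so that

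$$k'\le2c_0\left(\frac1{\epsilon+\delta}+\ln\frac1\delta\right).$$

If $k'\le\ln(1/(2\delta))$, then (7) gives $\Pr(\mathcal B\mid D)\ge1.2\,\delta$, and Instance I suffices.

Otherwise, for small $c_0$, the number $k'$ is large and exceeds $\frac12\ln(1/\delta)$. The displayed inequality then implies $k'\le4c_0/(\epsilon+\delta)$. Choose distinct cosets $V^\perp$, $t_1+V^\perp$ and $t_2+V^\perp$, and use Instance II with

$$f=1_V/\sqrt s,\qquad g=(\chi_{t_1}+\chi_{t_2})1_V/\sqrt{2s}.$$

By (6), $Z_j$ equals $\sqrt s$ on the first coset, $\mathrm i\sqrt{s/2}$ on the other two, and $0$ elsewhere. Hence $\operatorname{av}_j|Z_j|^2Z_j^2=s/2$, $\kappa_4\le2s$ and $\kappa_8\le2s^3$. Lemmas 5 and 6(a,b), together with $\Theta\ge\Theta'$, give

$$\liminf_{\theta\to\pi/2}\Pr(\mathcal B\mid D)\ge\frac12+\frac{1-p}{8\pi k'}-\frac{C}{(k')^{3/2}}>\frac12+\frac1{30k'}$$

for large $d$. Finally, $1/(30k')\ge(\epsilon+\delta)/(120c_0)>\epsilon/2+\delta$ for small $c_0$. ∎

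The order $\log^2(1/\delta)$ is forced by the rotation $HD$ itself. No other choice of weights or of $k$-element supports avoids it.

**Proposition 11.** *Let $k\ge2$ be an integer and $d\ge2^k$. Let $w$ be any random vector, independent of $D$, that has between $1$ and $k$ non-zero entries. For the projection $v\mapsto w^\top HDv$, there are triples with arbitrarily small $\rho$ and $\Pr(\mathcal B)\ge2^{-3\sqrt k}$.*

*Proof.* Choose $s=2^\ell\in[\sqrt k,2\sqrt k]$. Let $V$ be the span of independent uniform vectors $v_1,\dots,v_\ell\in\mathbb F_2^r$. Condition on the support $J$ of $w$, and fix $t$ outside its affine span, which has at most $2^{k-1}$ elements.

Let $m$ be the number of $j\in J$ for which $j+t$ is orthogonal to $v_1,\dots,v_{\ell-1}$. Then $\mathbb Em\le2k/s$. The $m$ corresponding equations $\langle v_\ell,j+t\rangle=1$ are consistent, by the choice of $t$, so they all hold with probability at least $2^{-m}$. By Jensen's inequality, $J$ misses $t+V^\perp$ with probability at least $2^{-2k/s}$.

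Given $V$ and $J$, the signs of $D$ agree with $\chi_t$ on $V$ with probability at least $2^{-s}$. By (6) and averaging, some fixed $V$ satisfies

$$\Pr(w^\top HD1_V=0)\ge2^{-s-2k/s}\ge2^{-3\sqrt k}.$$

By Fubini's theorem there is $u\in\mathbb R^d$ with $w^\top HDu\ne0$ almost surely. Take $q=0$, $x=\lambda u$ and $y=1_V+\lambda u/2$, with $\lambda$ small. ∎

## 5 Conclusion

We have determined how sparse the directions of a sparse RP-tree can be while inequality (1) holds for all triples. The answer is $(1+o(1))k^*(\epsilon,\delta)$, which depends on neither the dimension nor the number of points. Conditioning on the rotation, as we do for nodes below the root, changes the answer to the order given in (5). Our lower bounds concern these three-point inequalities. They do not settle the least sparsity at which a whole tree retains its search accuracy.

## Supplementary material

Besides elementary inequalities, we use three published results.

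- **Convex concentration [14].** If $F$ is convex and $\mu$-Lipschitz in the Euclidean norm, and $\xi$ is a uniform sign vector, then $\Pr(|F(\xi)-\mathbb EF|\ge u)\le Ce^{-cu^2/\mu^2}$.
- **Matrix Chernoff bound [15].** If $A_1,\dots,A_m$ are independent positive semidefinite $s\times s$ matrices with mean $I$ and norm at most $L$, then $\Pr(\lambda_{\min}(\sum_tA_t)\le m/2)\le se^{-m/(8L)}$.
- **Sauer's lemma [11].** A subset of $\{\pm1\}^s$ that shatters no set of $\ell+1$ coordinates has at most $(s+1)^\ell$ elements. A set of coordinates is shattered if every sign pattern on it occurs.

### A Proof of Lemma 5

The definitions give

$$T=\tfrac12(\|Mf\|^2+\|Mg\|^2),\qquad N=\tfrac12(\|Mf\|^2-\|Mg\|^2)+\mathrm i\,(Mf)^\top Mg .$$

Let $u=\|Mb-Ma\|/\|Ma\|$. If $u<1$ then $\Theta\le\arcsin u$, and otherwise $\Theta\le\pi$. In both cases $\Theta\le\pi u$. Since $\|Mb-Ma\|=\|b-a\|\|Mg\|\le\theta\sqrt{2T}$, the first claim follows.

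Suppose that $\zeta>1/2$. The first claim gives $\Theta'\le2\pi\theta\sqrt{1+\zeta}$. So $\Theta'$ and each term of $Q$ are at most $C\theta\zeta^2\le2C\theta\zeta^3$ in absolute value, and both remaining claims hold.

Suppose that $\zeta\le1/2$. Put $u_\phi=f\cos\phi+g\sin\phi$ and $R_\phi=\operatorname{Re}(Ne^{-2\mathrm i\phi})$. Then $a=u_{-\theta/2}$, $b=u_{\theta/2}$, and $\|Mu_\phi\|^2=T+R_\phi\ge1/2$. In particular $\Theta'=\Theta$.

On the span of $f$ and $g$, the map $M$ multiplies areas by $\sqrt{T^2-|N|^2}$. The angular speed of $Mu_\phi$ is this factor divided by $\|Mu_\phi\|^2$. Therefore

$$\Theta=\int_{-\theta/2}^{\theta/2}\frac{\sqrt{(1+X)^2-|N|^2}}{1+X+R_\phi}\,d\phi .$$

On the convex set $\zeta\le1/2$, the integrand has bounded third derivatives in $(X,\operatorname{Re}N,\operatorname{Im}N)$, uniformly in $\phi$. By Taylor's theorem it equals

$$1-R_\phi+XR_\phi+R_\phi^2-\tfrac12|N|^2+O(\zeta^3).$$

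Here $R_\phi^2-\frac12|N|^2=\frac12\operatorname{Re}(N^2e^{-4\mathrm i\phi})$. The integrals of $e^{-2\mathrm i\phi}$ and $e^{-4\mathrm i\phi}$ are $\sin\theta$ and $\frac12\sin2\theta$, so $\Theta=Q+O(\theta\zeta^3)$. The quadratic terms of $Q$ are $O(\theta\zeta^2)$, which gives the last claim. ∎

### B Proof of Lemma 6

Parseval's identity gives $\sum_j|Z_j|^2=2d$ and $\sum_jZ_j^2=0$. Consequently

$$X=\frac1{2k}\sum_j(B_j-p)|Z_j|^2,\qquad N=\frac1{2k}\sum_j(B_j-p)Z_j^2 .$$

Independence gives (a), and also $\mathbb E_BX^2=\mathbb E_B|N|^2\le\kappa_4/(4k)$. This proves the first part of (b). For the second part, use $\mathbb E(B_j-p)^4\le p$ and the inequality

$$\mathbb E\Big(\sum_jY_j\Big)^4\le3\Big(\sum_j\mathbb EY_j^2\Big)^2+\sum_j\mathbb EY_j^4$$

for independent centered variables. Apply it to $X$, $\operatorname{Re}N$ and $\operatorname{Im}N$.

For (c), write $\|Ma\|^2=\sum_jY_j$ with $Y_j=B_j\widehat{Da}(j)^2/k\ge0$. We have $\sum_j\mathbb E_BY_j=1$. Since $|\widehat{Da}(j)|\le|Z_j|$, we also have $\sum_j\mathbb E_BY_j^2\le\kappa_4/k$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives, for every $\lambda>0$,

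$$\Pr\nolimits_B(\|Ma\|^2<1/2)\le e^{\lambda/2}\,\mathbb E_Be^{-\lambda\|Ma\|^2}\le\exp\left(-\frac\lambda2+\frac{\lambda^2\kappa_4}{2k}\right).$$

Take $\lambda=k/(2\kappa_4)$.

For (d), Hoeffding's inequality for the real and imaginary parts gives $\Pr(|Z_j|^2>u)\le4e^{-u/4}$. Hence $\mathbb E\kappa_8\le C$. Since $\kappa_2=2$,

$$\kappa_4\le16t+\operatorname{av}_j|Z_j|^4\mathbf 1\{|Z_j|^2>8t\}.$$

By Cauchy-Schwarz, the last average has expectation at most $Ce^{-t}$. By Markov's inequality it exceeds $C$ with probability at most $e^{-t}$. ∎

### C Proof of Lemma 7

We may assume that $k$ is large in terms of $\gamma$, since otherwise increasing $C_\gamma$ makes the claim trivial. Put $\tau=e^{-\gamma\sqrt k}$, and let $\alpha(D)$ be the fraction of indices $j$ with $|\widehat{Dv}(j)|>\tau$. The probability to be bounded is

$$\mathbb E(1-p)^{d\alpha(D)}\le\mathbb Ee^{-k\alpha(D)} .$$

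Order the coordinates of $v$ by decreasing magnitude. Let $t_i$ be the norm of $v$ after its $i$ largest coordinates are deleted, so that $t_0=1$ and $t_i=0$ for $i\ge d$. Set

$$K=e^{\ln^2k},\qquad h=\lceil8\gamma^{-1}\ln^2k\rceil .$$

Let $s$ be the least non-negative multiple of $h$ for which $s\ge3\sqrt k$ or $t_{s+h}\le t_s/K$. Then $s+h\le4\sqrt k$, and minimality gives

$$t:=t_s\ge K^{-s/h}\ge e^{-\gamma s/8}\ge\sqrt\tau .$$

In particular $s<d$. Let $\mu$ be the magnitude of the $(s+1)$-th largest coordinate.

**Case 1: $\mu\le t/\sqrt k$.** Fix the signs of the $s$ largest coordinates. As functions of the remaining signs, both

$$F_1=\operatorname{av}_j|\widehat{Dv}(j)|\qquad\text{and}\qquad F_2=\operatorname{av}_j\big(|\widehat{Dv}(j)|-t\big)_+$$

are convex. They are $\mu$-Lipschitz, by Cauchy-Schwarz and Parseval's identity. Their difference is $F=\operatorname{av}_j\min\{|\widehat{Dv}(j)|,t\}$.

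Each $\widehat{Dv}(j)$ is a constant plus a symmetric variable $Y$ with $\mathbb EY^2=t^2$ and $\mathbb EY^4\le3t^4$. The Paley-Zygmund inequality gives $\Pr(|Y|\ge t/2)\ge3/16$. By symmetry, $\Pr(|\widehat{Dv}(j)|\ge t/2)\ge3/32$, and so $\mathbb EF\ge3t/64$.

Convex concentration, applied to $F_1$ and $F_2$, shows that $F\ge t/32$ except with probability $Ce^{-ck}$. On the other hand, $F\le\tau+t\alpha(D)$ and $\tau\le t/64$. Thus $\alpha(D)\ge1/64$ except with probability $Ce^{-ck}$, and

$$\mathbb Ee^{-k\alpha(D)}\le Ce^{-ck}+e^{-k/64}\le e^{-\psi(k)} .$$

**Case 2: $\mu>t/\sqrt k$.** Let $S$ consist of the $s+1$ largest coordinates. Each has magnitude at least $\sqrt{\tau/k}\ge2\tau\sqrt{s+1}$. Apply Lemma 9 with $\alpha=2/\sqrt k$. Whatever the signs outside $S$, at most $e^{C\ln^2k}$ sign patterns on $S$ have $\alpha(D)\le2/\sqrt k$. Writing $\alpha_0=\min_D\alpha(D)$, we obtain

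$$\mathbb Ee^{-k\alpha(D)}\le e^{-2\sqrt k}+e^{C\ln^2k}\,2^{-s}e^{-k\alpha_0}. \tag{8}$$

If $s\ge3\sqrt k$, then $2^{-s}\le e^{-2\sqrt k}\le e^{-\psi(k)}$, and we are done.

Otherwise $t_{s+h}\le t/K$. For any $D$, write $Dv=w+w'$, where $w$ consists of the $s+h$ largest coordinates. Let $\ell=\lfloor\log_2(s+h)\rfloor$. Since $s+h\le4\sqrt k$,

$$\sqrt k\,\big(2(s+h)\big)^\ell\le\exp\left(\Big(\frac1{4\ln2}+o(1)\Big)\ln^2k\right)\le\sqrt K .$$

Also $\|w\|_\infty\ge\mu>t/\sqrt k$. Lemma 8 therefore gives $|\hat w(j)|\ge t/\sqrt K$ on at least a $2^{-\ell}$ fraction of the indices.

By Parseval's identity and Markov's inequality, $|\widehat{w'}(j)|>t\sqrt k/K$ on at most a $1/k$ fraction. For large $k$,

$$\frac t{\sqrt K}-\frac{t\sqrt k}K\ge\frac{\sqrt\tau}{2\sqrt K}>\tau .$$

Hence $\alpha_0\ge2^{-\ell}-1/k$. As $s\ge2^\ell-h$,

$$2^{-s}e^{-k\alpha_0}\le e\,2^h\exp\big(-2^\ell\ln2-k2^{-\ell}\big)\le e\,2^he^{-\psi(k)} .$$

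Substituting in (8) proves the lemma. ∎

### D Proof of Lemma 8

We use induction on $\ell$. The case $\ell=0$ is immediate, so let $\ell\ge1$ and $\mu=\|v\|_\infty$. If all entries except a largest one have magnitude at most $\mu/(2s)$, then $|\hat v|\ge\mu/2$ everywhere, and we are done.

Otherwise two distinct coordinates $i,i'$ have magnitude greater than $\mu/(2s)$. Choose $t$ with $\chi_i(t)\ne\chi_{i'}(t)$. Split $v$ into two parts, assigning coordinate $l$ according to the sign $\chi_l(t)$. One part, $w$, has at most $\lfloor s/2\rfloor$ non-zero entries. It contains $i$ or $i'$, so $\|w\|_\infty\ge\mu/(2s)$.

By induction, $|\hat w(j)|\ge(2s)^{-\ell}\mu$ on at least a $2^{1-\ell}$ fraction of the indices. Now

$$2\hat w(j)=\hat v(j)\pm\hat v(j+t).$$

For each such $j$, therefore, $|\hat v|\ge(2s)^{-\ell}\mu$ at $j$ or at $j+t$. Each index arises at most twice in this way, which gives the fraction $2^{-\ell}$. ∎

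### E Proof of Lemma 9

Let $\Sigma\subseteq\{\pm1\}^S$ be the set of patterns to be counted. For $\sigma\in\Sigma$, let $D_\sigma$ be the resulting diagonal matrix and $A_\sigma=\{j:|\widehat{D_\sigma v}(j)|>\tau\}$. Put $m=\lceil8s\ln(4s)\rceil$ and $\ell=\lfloor4\alpha m\rfloor$.

Draw indices $j_1,\dots,j_m$ independently and uniformly. The vectors $(\chi_i(j_t))_{i\in S}$ have second moment matrix $I$ and squared norm $s$. By the matrix Chernoff bound, with probability at least $3/4$,

$$\sum_{t=1}^m\hat u(j_t)^2\ge\frac m2\|u\|^2\quad\text{for every $u$ supported on }S. \tag{9}$$

For each $\sigma\in\Sigma$, Markov's inequality shows that $I_\sigma=\{t:j_t\in A_\sigma\}$ has size at most $\ell$ with probability at least $3/4$. The two events hold together with probability at least $1/2$. By averaging, we can fix a sample for which (9) holds and at least half of $\Sigma$ has $|I_\sigma|\le\ell$.

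Fix $I\subseteq\{1,\dots,m\}$ with $|I|\le\ell$. We claim that $\Sigma_I=\{\sigma\in\Sigma:I_\sigma=I\}$ shatters no set $W\subseteq S$ of size $\ell+1$.

Suppose that it does. Choose $\sigma^*\in\Sigma_I$, and for each $i\in W$ choose $\sigma^i\in\Sigma_I$ that differs from $\sigma^*$, within $W$, exactly at $i$. The vector $u^i=(D_{\sigma^i}-D_{\sigma^*})v$ is supported on $S$. It satisfies $|\widehat{u^i}(j_t)|\le2\tau$ for every $t\notin I$.

Since $|W|>|I|$, there is a unit vector $\lambda\in\mathbb R^W$ such that $u=\sum_{i\in W}\lambda_iu^i$ has $\hat u(j_t)=0$ for all $t\in I$. For $t\notin I$, Cauchy-Schwarz gives $\hat u(j_t)^2\le4s\tau^2$. The left side of (9) is thus at most $4ms\tau^2$.

The coordinates in $W$ alone give

$$\|u\|^2\ge\sum_{i\in W}4\lambda_i^2v_i^2\ge16s\tau^2 .$$

So the right side of (9) is at least $8ms\tau^2$. This contradiction proves the claim.

By Sauer's lemma, $|\Sigma_I|\le(s+1)^\ell$. There are at most $(m+1)^\ell$ choices of $I$, so

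$$|\Sigma|\le2\big((m+1)(s+1)\big)^{4\alpha m}\le2\exp\big(C\alpha s\ln^2(2s)\big).\qquad∎$$
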